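# A Short Proof of the Approximation Guarantee for Robust Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) regression can be protected against outliers by assigning extra noise variance to a few greedily selected observations. Ament et al. (2024) gave a $1-e^{-m/M}$ approximation guarantee for this selection when the covariance matrix is diagonally dominant. Their argument uses six lemmas on the Hessian of the marginal likelihood and an external theorem on matching pursuit. In this work, we prove the guarantee from first principles, with the same hypotheses and the same constant. Two power series show that the objective is a separable logarithmic barrier plus a remainder of small curvature, and a single trial step bounds the progress of the algorithm. With a small change, the proof also removes the upper bound on the noise variances and covers relevance pursuit itself.

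## 1 Introduction

GPs are a standard tool for regression on small data sets, but a few corrupted labels can spoil their predictions. Ament et al. [1] address this by giving each observation its own additional noise variance, and requiring most of these variances to vanish. Maximizing the marginal likelihood then becomes a subset selection problem, which they solve greedily.

Their main theorem says that orthogonal matching pursuit (OMP) attains a constant fraction of the best possible gain in log likelihood. The proof computes the Hessian in two parameterizations and bounds its Hadamard products by eigenvalues. It converts these bounds into conditions on diagonal dominance, and then invokes a theorem of Elenberg et al. [4].

In this paper, we show that one can do without the Hessian formulas, the eigenvalue conditions and the external theorem. We make three contributions:

1. We obtain all the necessary curvature bounds from one lemma, proved by counting factors in a power series (Lemma 2).
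2. We deduce the guarantee by a direct argument that respects the constraints on the variances (Theorem 3).
3. We show that the same argument gives a better constant that does not depend on an upper bound for the variances (Proposition 4).

The complete proof of the theorem is in Appendices B.1 and B.2. It uses only calculus and elementary linear algebra.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm it induces. The second derivative in direction $\mathbf h$ is $\partial_{\mathbf h}^2$, and $\partial_j$ is the derivative along the coordinate vector $\mathbf e_j$.

### 2.1 The Robust Likelihood

Let $\mathbf y\in\mathbb R^n$ be the labels, let $\mathbf K_0=k(\mathbf X,\mathbf X)+\sigma^2\mathbf I$ be the positive definite base covariance, and let $\mathbf D$ be its diagonal part. The model of [1] adds variances $\rho_i\ge0$ to the diagonal, parameterized by

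$$
\rho_i(\mathbf s)=D_{ii}\Big(\frac1{1-s_i}-1\Big),\qquad \mathbf s\in[0,1)^n .
$$

With $\mathbf K_{\mathbf s}=\mathbf K_0+\operatorname{diag}(\boldsymbol\rho(\mathbf s))$, the log marginal likelihood $\mathcal L$ satisfies

$$
F(\mathbf s):=-2\mathcal L(\boldsymbol\rho(\mathbf s))=\mathbf y^\top\mathbf K_{\mathbf s}^{-1}\mathbf y+\log\det\mathbf K_{\mathbf s}+n\log2\pi .
$$

The gain over the standard GP is $\tilde{\mathcal L}(\cdot)=\mathcal L(\cdot)-\mathcal L(\mathbf 0)$.

**Definition 1** (Diagonal Dominance). A matrix $\mathbf A$ is *$\delta$-diagonally dominant* if $\sum_{j\ne i}|A_{ij}|<\delta|A_{ii}|$ in every row $i$.

### 2.2 Greedy Selection

Fix a cap $s_{\max}\in(0,1)$. Let $\mathbf s_{\mathrm{OPT}}(r)$ minimize $F$ over the vectors in $[0,s_{\max}]^n$ with at most $r$ non-zero entries. OMP starts from $\mathcal S=\emptyset$ and $\mathbf s=\mathbf 0$, and each step has two parts:

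- **Select.** Add to $\mathcal S$ an index $j\notin\mathcal S$ that maximizes $-\partial_jF(\mathbf s)$.
- **Refit.** Replace $\mathbf s$ by a minimizer of $F$ over the vectors in $[0,s_{\max}]^n$ supported in $\mathcal S$.

The result of $r$ steps is $\mathbf s_{\mathrm{OMP}}(r)$.

Thus OMP takes the steepest *feasible* coordinate direction, in the variables $\mathbf s$ in which the theorem is stated. The general description of OMP in [1] instead uses the magnitude of the $\boldsymbol\rho$-gradient. It must be read in the sense above, because the guarantee is false if either the sign or the change of variables is ignored. Appendix A gives two-point counterexamples.

## 3 Related Work

**Robust marginal likelihoods.** The model, the parameterization $\boldsymbol\rho(\mathbf s)$ and the statement of Theorem 3 are due to Ament et al. [1]. Theirs is the only earlier proof we know of. Two of its intermediate claims do not hold as stated (Appendix A), and our proof uses neither. Timans et al. [11] recently studied per-observation variances in sparse Bayesian learning, using iterative re-estimation in place of greedy selection.

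**Greedy guarantees.** Showing that each greedy step closes a fixed fraction of the remaining gap is the method of Nemhauser et al. [9]. It was applied to sparse regression by Das and Kempe [3], and to smooth, strongly convex losses by Shalev-Shwartz et al. [10] and Elenberg et al. [4]. Closest to our setting, Gurumoorthy et al. [5] treat non-negative weights, select by the signed gradient, and need smoothness only along coordinates. Our greedy argument is a short variant of these, with a trial step that also respects an upper bound.

**Series expansions.** The series we use for the inverse and the log determinant are classical. In Gaussian graphical models they underlie the walk-sums of Malioutov et al. [8] and the orbit products of Johnson et al. [6]. We use them to bound derivatives with respect to $\mathbf s$.

**Relative curvature.** Proposition 4 compares the objective with a barrier instead of a quadratic. This idea comes from the relative smoothness of Bauschke et al. [2] and Lu et al. [7].

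## 4 Theoretical Analysis

We first bound the curvature of $F$ and then state the guarantee. The proofs are in Appendix B.

### 4.1 The Barrier and the Remainder

If $\mathbf K_0$ is diagonal, then $F$ is an affine function plus the barrier

$$
B(\mathbf s)=-\sum_{i=1}^n\log(1-s_i).
$$

In general, $F-B$ is a series whose $k$-th term has $k$ factors that are affine in $\mathbf s$. Two derivatives produce $k(k-1)$ such products, and diagonal dominance makes their size decay geometrically in $k$. Summing gives the constants

$$
b=\frac{\delta^2}{(1-\delta)^2},\qquad c=\frac{2\delta}{(1-\delta)^3}\,\frac{\|\mathbf y\|^2}{\lambda_{\min}(\mathbf K_0)} .
$$

**Lemma 2** (Curvature of the Remainder). *Let $\mathbf K_0$ be $\delta$-diagonally dominant with $0<\delta<1$. Then on $[0,1)^n$, for every direction $\mathbf h$ and every index $j$,*

$$
|\partial_{\mathbf h}^2(F-B)|\le(b+c)\|\mathbf h\|^2
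\qquad\text{and}\qquad
\partial_j^2(F-B)\le c .
$$

### 4.2 The Approximation Guarantee

Conditions (1) and (2) below are the bounds on $\|\mathbf y\|$ in the two diagonal dominance lemmas of [1], with their denominators simplified.

**Theorem 3** (Approximation Guarantee). *Let $\mathbf K_0$ be $\delta$-diagonally dominant with $0<\delta<1$. Suppose that $m>0$ and $M$ satisfy*

$$
\|\mathbf y\|^2\le\lambda_{\min}(\mathbf K_0)\,\frac{(1-\delta)^2(1+\delta)}{4\delta}\Big(\frac2{1+\delta}-\frac1{(1-\delta)^2}-m\Big), \tag{1}
$$

$$
\|\mathbf y\|^2\le\lambda_{\min}(\mathbf K_0)\,\frac{(1-\delta)^3}{4\delta}\Big(M(1-s_{\max})^2-1\Big). \tag{2}
$$

*Then for every $1\le r\le n$,*

$$
\tilde{\mathcal L}\big(\boldsymbol\rho(\mathbf s_{\mathrm{OMP}}(r))\big)\ \ge\ \big(1-e^{-m/M}\big)\,\tilde{\mathcal L}\big(\boldsymbol\rho(\mathbf s_{\mathrm{OPT}}(r))\big).
$$

The statement in [1] also assumes $2r\le n$ and a further upper bound on $\delta$. Neither has to be assumed here.

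Condition (2) forces $m/M\to0$ as $s_{\max}\to1$. This loss comes from comparing the barrier with a quadratic, and it can be avoided. The next result does so, and is not needed for Theorem 3. By *relevance pursuit* we mean the forward algorithm of [1] with one index per step: it selects the $j\notin\mathcal S$ for which optimizing $s_j$ alone gains the most, and then refits.

**Proposition 4** (Guarantee without a Cap). *Assume the hypotheses of Theorem 3 except (2). Then its conclusion holds with $m/(1+c)$ in place of $m/M$, for both OMP and relevance pursuit. This remains true if $[0,s_{\max}]^n$ is replaced throughout by $[0,1)^n$, so that all $\boldsymbol\rho\ge0$ are allowed.*

When (2) holds, the new exponent is larger than $m/M$ by a factor of at least $(1-s_{\max})^{-2}$.

## 5 Conclusion and Future Work

**Contributions.** The guarantee of Ament et al. follows from one series estimate and one trial step. The same two ingredients give a guarantee for relevance pursuit with unbounded variances.

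**Limitations.** As in [1], the other hyper-parameters are held fixed and the refits are exact. Condition (1) also confines the result to weakly correlated observations.

**Extensions.** Lemma 2 controls every direction, while the greedy argument only uses directions with at most $2r$ non-zero entries. A version of the lemma for sparse directions might allow stronger correlations.

## A Additional Details on the Statement

Nothing in this appendix is used in the proofs.

**The selection rule.** Take $n=2$, $r=1$, $\delta=10^{-3}$, $s_{\max}=m=1/2$ and $M=5$, so that $1-e^{-m/M}>0.09$. Let $\mathbf K_0$ be diagonal with $\lambda_{\min}(\mathbf K_0)=1$. Then (1) and (2) hold whenever $\|\mathbf y\|^2\le60$, and

$$
2\tilde{\mathcal L}=\sum_i\big(s_i\,y_i^2/D_{ii}+\log(1-s_i)\big).
$$

- *The sign matters.* For $\mathbf K_0=\mathbf I$ and $(y_1^2,y_2^2)=(0,1.5)$, the gradient at $\mathbf 0$ is $(-1,0.5)$. Selection by magnitude takes the first index and gains nothing, although the optimal gain is positive.
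- *The variables matter.* For $\mathbf K_0=\operatorname{diag}(1,20)$ and $(y_1^2,y_2^2)=(1.1,40)$, the $\boldsymbol\rho$-gradient at $\mathbf 0$ is $(0.1,0.05)$. The first index yields $2\tilde{\mathcal L}=0.1-\log1.1<0.005$, while the second yields $1-\log2>0.3$.

When $\mathbf K_0$ has constant diagonal, as for a stationary kernel, the $\mathbf s$- and $\boldsymbol\rho$-gradients rank the unselected indices identically.

**Two claims that we avoid.** The proof in [1] bounds the condition number of a $\delta$-diagonally dominant matrix by $(1+\delta)/(1-\delta)$. This fails for $\operatorname{diag}(1,20)$ with small $\delta$.

It also derives $M$-smoothness in all directions from (2). To see that this can fail, take $\mathbf y=\mathbf 0$ and a $2\times2$ matrix $\mathbf K_0$ with unit diagonal and off-diagonal entry $\epsilon\in(0,\delta)$. With $t=1-s_{\max}$, condition (2) allows every $M>t^{-2}$. At $(s_{\max},s_{\max})$, however, the second derivative of $F$ along $(1,-1)/\sqrt2$ is $t^{-2}+\epsilon^2/(1-\epsilon^2t^2)$. Smoothness does hold along coordinates, which is all that the theorem needs.

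## B Theoretical Results and Proofs

### B.1 Curvature of the Remainder

*Proof of Lemma 2.* Put

$$
\mathbf E=\mathbf I-\mathbf D^{-1/2}\mathbf K_0\mathbf D^{-1/2},\qquad \mathbf z=\mathbf D^{-1/2}\mathbf y,\qquad \mathbf T=\mathbf I-\operatorname{diag}(\mathbf s).
$$

The symmetric matrix $\mathbf E$ is similar to $\mathbf I-\mathbf D^{-1}\mathbf K_0$, whose absolute row sums are below $\delta$. Hence $\|\mathbf E\|\le\delta$. Also $\|\mathbf T\|\le1$, and $\|\mathbf z\|^2\le\|\mathbf y\|^2/\lambda_{\min}(\mathbf K_0)$ because $D_{ii}\ge\lambda_{\min}(\mathbf K_0)$.

Since $\mathbf K_{\mathbf s}=\mathbf D^{1/2}\mathbf T^{-1}(\mathbf I-\mathbf T\mathbf E)\mathbf D^{1/2}$, we have $F-B=Q+V+\text{const}$, where

$$
\begin{aligned}
Q&=\mathbf z^\top(\mathbf I-\mathbf T\mathbf E)^{-1}\mathbf T\mathbf z=\sum_{k\ge1}\mathbf z^\top(\mathbf T\mathbf E)^{k-1}\mathbf T\mathbf z,\\
V&=\log\det(\mathbf I-\mathbf T\mathbf E)=-\sum_{k\ge1}\frac1k\operatorname{tr}\big((\mathbf T\mathbf E)^k\big).
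\end{aligned}
$$

These series of polynomials converge locally uniformly for complex diagonal $\mathbf T$ with $\|\mathbf T\|<1/\delta$, so we may differentiate them term by term. In the $k$-th term, $\partial_{\mathbf h}^2$ replaces two of the $k$ factors $\mathbf T$ by $\mathbf H=-\operatorname{diag}(\mathbf h)$, in $k(k-1)$ ways.

**Quadratic term.** Each resulting product has absolute value at most $\delta^{k-1}\|\mathbf z\|^2\|\mathbf h\|^2$. Therefore

$$
|\partial_{\mathbf h}^2Q|\le\sum_{k\ge2}k(k-1)\delta^{k-1}\|\mathbf z\|^2\|\mathbf h\|^2=\frac{2\delta\|\mathbf z\|^2}{(1-\delta)^3}\|\mathbf h\|^2\le c\|\mathbf h\|^2 .
$$

**Determinant term.** Each resulting trace has the form $\operatorname{tr}(\mathbf H\mathbf A\mathbf H\mathbf A')$ with $\|\mathbf A\|\|\mathbf A'\|\le\delta^k$. By Cauchy–Schwarz for the Frobenius norm, its absolute value is at most $\|\mathbf H\mathbf A\|_{\mathrm F}\|\mathbf H\mathbf A'\|_{\mathrm F}\le\delta^k\|\mathbf h\|^2$. Therefore

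$$
|\partial_{\mathbf h}^2V|\le\sum_{k\ge2}(k-1)\delta^k\|\mathbf h\|^2=b\|\mathbf h\|^2 .
$$

This proves the first bound. For the second, $s_j$ enters only row $j$ of $\mathbf I-\mathbf T\mathbf E$. So $V$ is the logarithm of an affine function of $s_j$, and $\partial_j^2V\le0$. ∎

### B.2 Approximation Guarantee

*Proof of Theorem 3.*

**Constants.** In terms of $c$, conditions (1) and (2) read

$$
m+\frac{2(1-\delta)}{1+\delta}\,c\le\frac2{1+\delta}-\frac1{(1-\delta)^2},
\qquad
M\ge\frac{1+2c}{(1-s_{\max})^2}.
$$

Since $m>0$, the right side of the first inequality is positive, so the coefficient of $c$ there exceeds $1/(1-\delta)>1$. Adding $b$ to both sides gives

$$
m+b+c\le\frac2{1+\delta}-\frac{1+\delta}{1-\delta}\le1. \tag{3}
$$

As $\partial_{\mathbf h}^2B=\sum_ih_i^2/(1-s_i)^2$, Lemma 2 now shows that on $[0,s_{\max}]^n$,

$$
\partial_{\mathbf h}^2F\ge m\|\mathbf h\|^2\qquad\text{and}\qquad\partial_j^2F\le M. \tag{4}
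$$

**Remaining gap.** Write $\mathbf s^*=\mathbf s_{\mathrm{OPT}}(r)$. Consider a step that starts from $(\mathcal S,\mathbf s)$, selects $j$ and ends at $\mathbf s^+$. Let $\mathbf g=-\nabla F(\mathbf s)$ and

$$
\Delta=\max_{0\le u\le s_{\max}}\Big(g_ju-\frac m2u^2\Big)\ge0 .
$$

The restriction of $\mathbf s^*$ to $\mathcal S$ is feasible for the refit on $\mathcal S$, so the optimality of $\mathbf s$ gives $\sum_{i\in\mathcal S}g_i(s_i^*-s_i)\le0$. By (4) and Taylor's theorem,

$$
F(\mathbf s)-F(\mathbf s^*)\le\mathbf g^\top(\mathbf s^*-\mathbf s)-\frac m2\|\mathbf s^*-\mathbf s\|^2
\le\sum_{i\notin\mathcal S}\Big(g_is_i^*-\frac m2(s_i^*)^2\Big)\le r\Delta. \tag{5}
$$

The last inequality holds because at most $r$ terms are non-zero, and each has $g_i\le g_j$ and $0\le s_i^*\le s_{\max}$.

**Trial step.** Let $u$ attain $\Delta$, and let $\gamma=m/M\le1$. The point $\mathbf s+\gamma u\mathbf e_j$ is feasible for the next refit. By (4),

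$$
F(\mathbf s)-F(\mathbf s^+)\ge F(\mathbf s)-F(\mathbf s+\gamma u\mathbf e_j)\ge\gamma g_ju-\frac M2\gamma^2u^2=\gamma\Delta. \tag{6}
$$

Together, (5) and (6) give $F(\mathbf s^+)-F(\mathbf s^*)\le(1-\gamma/r)\big(F(\mathbf s)-F(\mathbf s^*)\big)$. We apply this $r$ times, starting from $\mathbf s=\mathbf 0$. Since $F(\mathbf 0)\ge F(\mathbf s^*)$ and $0\le1-\gamma/r\le e^{-\gamma/r}$,

$$
F(\mathbf s_{\mathrm{OMP}}(r))-F(\mathbf s^*)\le e^{-\gamma}\big(F(\mathbf 0)-F(\mathbf s^*)\big).
$$

This is the claim, because $2\tilde{\mathcal L}(\boldsymbol\rho(\mathbf s))=F(\mathbf 0)-F(\mathbf s)$. ∎

### B.3 Guarantee without a Cap

*Proof of Proposition 4.* The series in B.1 show that $F-B$ is bounded. Hence $F\to\infty$ as any $s_i\to1$, and all minima are attained on $[0,1)^n$ as well.

Inequality (3) used only (1). Combined with Lemma 2 and $\partial_{\mathbf h}^2B\ge\|\mathbf h\|^2$, it gives

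$$
\partial_{\mathbf h}^2F\ge m\,\partial_{\mathbf h}^2B\qquad\text{and}\qquad\partial_j^2F\le(1+c)\,\partial_j^2B .
$$

Integrating twice gives the same comparisons between the first-order Taylor remainders of $F$ and $B$. The remainder of $B$ is a sum of non-negative terms, one per coordinate. A coordinate that moves from $0$ to $u$ contributes

$$
\psi(u)=-\log(1-u)-u=\sum_{k\ge2}u^k/k .
$$

Let $j\notin\mathcal S$ maximize $g_j$, and let $\Delta$ now be the maximum of $g_ju-m\psi(u)$ over feasible $u$. As in (5),

$$
F(\mathbf s)-F(\mathbf s^*)\le\sum_{i\notin\mathcal S}\big(g_is_i^*-m\psi(s_i^*)\big)\le r\Delta .
$$

Let $u$ attain $\Delta$, and let $\gamma=m/(1+c)\le1$. The series for $\psi$ gives $\psi(\gamma u)\le\gamma^2\psi(u)$, so

$$
F(\mathbf s)-F(\mathbf s+\gamma u\mathbf e_j)\ge\gamma g_ju-(1+c)\gamma^2\psi(u)=\gamma\Delta .
$$

OMP gains at least this much because it selects such a $j$. So does relevance pursuit, because it selects the best single-coordinate move. The recursion in B.2 completes the proof. ∎
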